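# Multi-Level Extrapolated SGD: Optimal Non-Convex Learning in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a network of workers with IID data can find an $\varepsilon$-stationary point of a non-convex objective with smooth sample losses. The graph, the link delays and the worker speeds are arbitrary. Let $t_v(b)$ be the time that node $v$ needs to collect $b$ gradients. We give an algorithm whose running time, for small $\varepsilon$, is of order
$$\frac{L\Delta}{\varepsilon^2}\;\min_v\;\max_{1\le b\le\lceil\sigma^2/\varepsilon^2\rceil}\frac{t_v(b)}{\sqrt b}.$$
We prove that on no network can a randomized algorithm improve on this by more than one logarithmic factor. On regular multi-level networks with an arbitrary hub graph, the bounds match up to a universal constant. For these networks the hub topology turns out to be irrelevant: a path is as fast as a complete graph. The hierarchy, in contrast, is essential: removing any one level can slow every algorithm by a power of the number of workers.

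## 1 Introduction

Communication is often the main cost of distributed Stochastic Gradient Descent (SGD). Local SGD reduces this cost by letting workers take several steps between averaging rounds (Stich, 2019). Many networks, however, have more than one time scale, since a worker reaches its hub faster than the hubs reach one another. Castiglia, Das and Patterson (2021) designed Multi-Level Local SGD for such networks and proved that it converges for non-convex objectives, IID data and workers of unequal speed. Their bound deteriorates as the hub graph becomes sparse. Two questions remain. Must a sparse topology slow down learning? And can several levels of communication achieve something that a single level cannot?

If only the variance of the gradients is bounded, the answers are known. Tyurin and Richtárik (2024) showed that minibatch SGD inside one well-chosen ball of the network is nearly optimal. A single level then suffices, and a path can be polynomially slower than a complete graph. In learning problems, however, a gradient usually comes from a smooth loss, and a worker can evaluate the same sample again. Woodworth et al. (2021) singled out these two features as ways around lower bounds of this kind. With them, the known upper and lower bounds for non-convex problems did not match even for one hub with identical workers (Patel et al., 2022).

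We solve this problem on every network, up to a logarithmic factor, and find that both answers are reversed. For example, suppose that $N$ identical workers form *any* connected graph, and that computing a gradient and crossing an edge each take one time unit. The optimal time is then
$$\Theta\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma}{N\varepsilon^3}\right).$$
This is also the optimal time with instantaneous communication. Neither the spectral gap nor the diameter appears, even in a lower-order term.

Our contributions are the following.

1) We introduce Multi-Level Extrapolated SGD (MLX-SGD), in which distant workers supply old, accurate gradient information and nearby workers bring it up to date. Its running time has no logarithmic factors.

2) We prove a lower bound for all randomized algorithms, allowing messages of unlimited size and unlimited reuse of samples.

3) We compute the optimal time of regular hierarchies of any depth, up to a universal constant.

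Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Analyses of decentralized SGD usually depend on the spectral gap of a mixing matrix (Koloskova et al., 2020). So do those of decentralized variance-reduced methods (Xin et al., 2021; Luo and Ye, 2022). For non-IID data, some dependence on the graph is necessary (Lu and De Sa, 2021).

The closest work for IID data is that of Tyurin and Richtárik (2024). Under bounded variance, they obtain the time $(L\Delta/\varepsilon^2)\min_v t_v(\sigma^2/\varepsilon^2)$, which is optimal up to a factor $\log N$ among zero-respecting algorithms. We borrow from them the time model, the quantity $t_v$, aggregation towards a pivot, and the use of earliest arrival times in the lower bound. Tyurin (2025, 2026) studies bandwidth limits, also under bounded variance. Tyurin et al. (2024) treat variance reduction for finite sums with unequal workers and free communication.

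For a single hub, variance reduction is known to make local steps useful (Lee et al., 2017; Murata and Suzuki, 2021; Patel et al., 2022). With $R$ rounds of $M$ local queries, the bound of Patel et al. on the squared gradient norm contains the term $L\Delta/(\sqrt M R)$, whereas their lower bound contains $L\Delta/(MR)$. Fang et al. (2024) use corrections at two time scales to remove the drift caused by non-IID data in a hierarchy.

Our estimator builds on SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), nested variance reduction (Zhou et al., 2018) and multilevel Monte Carlo (Giles, 2008). Extrapolation was used to correct stale gradients by Arnold et al. (2019). The new step is to combine delayed second differences across all scales. We control them with a discrete form of a classical square-function inequality (see Dorronsoro, 1985).

Our hard instance uses the chain principle of Carmon et al. (2020). It also uses the idea of Arjevani et al. (2023) that a noisy link becomes smooth when it is stretched. Unlike those constructions, it interleaves links of all scales. It happens to have low dimension; for sequential optimization, hard instances are now known even in fixed dimension (Ou, 2027).

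## 3 System Model and Problem Formulation

The network is a finite, connected, undirected graph. Of its nodes, $N$ are *workers*, and the others are hubs that compute no gradients. Worker $u$ needs time $h_u>0$ per gradient. This is a deterministic counterpart of the inverse operating rate in Castiglia et al. (2021). Edge $e$ has delay $\tau_e\ge0$, and $\rho(u,v)$ is the resulting shortest-path distance.

The objective is $F(x)=\mathbb E f(x;\xi)$ on $\mathbb R^d$, and all nodes start from $x_0=0$. The data are IID samples $\xi_1,\xi_2,\dots$. A *query* $(i,x)$ returns $\nabla f(x;\xi_i)$. Each worker runs one query at a time, and all other computation is free.

**Assumption 1.** For all $x,y\in\mathbb R^d$:

- **1a.** $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.
- **1b.** $F(x_0)-\inf F\le\Delta$.
- **1c.** $\mathbb E\nabla f(x;\xi)=\nabla F(x)$.
- **1d.** $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

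Assumption 1a holds whenever the sample losses are $L$-smooth. It implies, and is stronger than, $L$-smoothness of $F$.

An *algorithm* is any rule, with shared randomness, that respects the delays. That is, the action of node $v$ at time $t$ is determined by the randomness and by the queries and answers that each worker $u$ has completed by time $t-\rho(u,v)$. The rule may depend on the network and on $L,\Delta,\sigma,\varepsilon$. At a fixed deadline, a designated node outputs a point $\hat x$. The *optimal time* $\mathcal T^*$ is the infimum of the deadlines at which some algorithm guarantees $\Pr(\|\nabla F(\hat x)\|\le\varepsilon)\ge1/2$ under Assumption 1.

MLX-SGD needs much less than this model allows. Each sample is used by one worker, at no more than three points. Each edge $e$ carries one vector at a time in each direction and spends time $\tau_e$ on it. Our results therefore hold with or without these restrictions.

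Let
$$\Lambda=\frac{L\Delta}{\varepsilon^2},\qquad S=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\varepsilon^2}\Big\rceil\Big\},\qquad t_v(b)=\min\Big\{t:\sum_{u:\,\rho(u,v)\le t}\Big\lfloor\frac t{h_u}\Big\rfloor\ge b\Big\},$$
where the sum is over workers. For every positive integer $k$,
$$t_v(kb)\le k\,t_v(b).\tag{1}$$
With $b$ ranging over $\{1,\dots,S\}$, define
$$\theta_v=\max_b\frac{t_v(b)}{\sqrt b},\qquad\theta^*=\min_v\theta_v,\qquad\theta_*=\max_b\min_v\frac{t_v(b)}{\sqrt b}\le\theta^*.$$
The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

## 4 Algorithm

One node $v$, the *pivot*, maintains the model. Suppose that its steps have length about $\varepsilon/L$. Over $2^s$ steps, a sample gradient changes by about $2^s\varepsilon$, so $4^s$ samples estimate the change to accuracy $\varepsilon$. If one step lasts time $\theta_v$, then $2^s$ steps leave enough time to collect these samples. Each scale $s$ can thus be served by its own neighborhood of the pivot.

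With plain gradient differences, the error bounds of the scales add up and cost a logarithmic factor. MLX-SGD avoids this by extrapolating old gradients linearly, so that only second differences have to be estimated.

Fix a top level $H$, and put $x_k=x_0$ for $k<0$. Batch $(s,j)$ consists of $4^s$ fresh samples.

- For $0\le s<H$ and $j\ge1$, let $\hat D_{s,j}$ be the average over batch $(s,j)$ of
$$\nabla f(x_{j2^s};\xi)-2\nabla f(x_{(j-1)2^s};\xi)+\nabla f(x_{(j-2)2^s};\xi).$$
For $j\le0$, let $\hat D_{s,j}=0$.
- For $j\ge0$, let $\hat G_j$ be the average of $\nabla f(x_{j2^H};\xi)$ over batch $(H,j)$. For $j<0$, let $\hat G_j=\hat G_0$.

At step $k$, write $n_s=\lfloor k/2^s\rfloor$, $j_s=2n_{s+1}-2$ and $a=k/2^H-n_H+1$. Define
$$c_{s,j}(k)=\begin{cases}(k/2^s-j)/2,&j=j_s,\\ k/2^s-j+1,&j_s<j<n_s,\\0,&\text{otherwise.}\end{cases}$$
The gradient estimate is
$$g_k=(1+a)\hat G_{n_H-1}-a\,\hat G_{n_H-2}+\sum_{s=0}^{H-1}\sum_jc_{s,j}(k)\hat D_{s,j}.\tag{2}$$
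For $j\ge1$, batch $(s,j)$ can start at step $j2^s$ and is not needed before step $(j+1)2^s$.

**Algorithm 1: Multi-Level Extrapolated SGD**

1. Compute $\hat G_0$.
2. For $k=0,\dots,K-1$:
   - If $k>0$, then for every $s\le H$ such that $2^s$ divides $k$, send $x_k$ to the workers of level $s$. They compute batch $(s,k/2^s)$ in the background.
   - At the pivot, form $g_k$ by (2) and set $x_{k+1}=x_k-\eta g_k$.
3. Output a uniformly random point among $x_0,\dots,x_{K-1}$.

Lemma 4 gives the assignment of workers to levels and the message schedule.

## 5 Analysis

Our first result shows that the delayed estimator converges like gradient descent with a step size of order $1/L$, however many levels there are.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\eta=1/(60L)$ satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{120L\Delta}K+\frac{50\sigma^2}{4^H}.\tag{3}$$
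*Let $K=\lceil480\Lambda\rceil$, and let $H$ be the least integer with $4^H\ge200S$. Then the output is $\varepsilon$-stationary with probability at least $1/2$, and the algorithm makes $O(\Lambda\sqrt S+S)$ queries. With pivot $v$, it runs in time $O((\Lambda+\sqrt S)\theta_v)$. In particular, $\mathcal T^*\le C\Lambda\theta^*$ whenever $\Lambda\ge\sqrt S$.*

The number of queries is the sequential optimum (Arjevani et al., 2023). The next result shows that the time is also nearly optimal.

**Theorem 2.** *Consider any network and any dimension $d\ge C\log^2(2N\Lambda)$.*

*(a) If $\Lambda\ge C\sqrt S$, then $\mathcal T^*\ge c\Lambda\theta_*$.*

*(b) If $\Lambda\ge C\sqrt S\log(2S)$, then $\mathcal T^*\ge c\Lambda\theta^*/\log(2S)$.*

*Both bounds hold even if every sample loss is $L$-smooth and $\|\nabla f(x;\xi)-\nabla F(x)\|\le\sigma$ for all $x$ and $\xi$.*

For fixed $L,\Delta,\sigma$, the conditions on $\Lambda$ hold for all small $\varepsilon$. Part (b) matches Theorem 1 on every network, up to the factor $\log(2S)$.

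Part (a) matches Theorem 1 up to a constant whenever one node is nearly best for all batch sizes. This covers vertex-transitive networks, and workers of arbitrary speeds with free communication. In general, part (a) is not enough. Place one worker with $h=1$ very far from a cluster of $S$ workers that have $h=S^{1/4}$ and no internal delays. Then $\theta_*\asymp S^{1/8}$, while $\theta^*=S^{1/4}$.

We now turn to regular multi-level networks. Take $D$ copies of a rooted tree of depth $J\ge0$ whose leaves are workers with computation time $h$. Each node at level $j$ has $N_j$ workers below it, all at distance $d_j$. Here $N_0=1$ and $0=d_0\le\dots\le d_J$. Join the $D$ roots by an **arbitrary connected graph** whose edges have delay $d_{J+1}\ge d_J$. Put $N_{J+1}=N=DN_J$ and $d_{J+2}=\infty$.

**Corollary 1.** *Under the conditions of Theorem 2(a), such a network has $\mathcal T^*=\Theta(\Lambda\vartheta)$, where*
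$$\vartheta=\max\Big\{h,\ \max_{0\le j\le J+1}\min\Big\{\sqrt{\frac{h\,d_{j+1}}{N_j}},\ \frac{h\sqrt S}{N_j}\Big\}\Big\}.$$
*The constants are universal. In particular, they depend neither on the depth nor on the graph joining the roots.*

**Topology.** The case $J=1$ is the architecture of Castiglia et al. (2021), with identical sub-networks. The optimal time does not depend on the hub graph at all. The case $J=0$ with $d_1=h=1$ gives the rate $\Lambda(1+\sqrt S/N)$ from the introduction. By comparison, the bounded-variance optimum on a path is $\Lambda(\sqrt S+S/N)$, up to a logarithm (Tyurin and Richtárik, 2024).

**Hierarchy.** For an integer $A\ge2$, take $D=1$, $N_j=A^j$, $d_j=hA^{j-1}$ for $1\le j\le J$, and $S=N^2$. Then $\vartheta=h$, as if there were no delays. Now remove one intermediate level, and attach its children to the level above at their old distance. This raises $\vartheta$ to $h\sqrt A$. Removing the top level, and keeping one of its subtrees, raises $\vartheta$ to $hA$. Each of the $J$ levels therefore improves the optimal time by a factor $\Omega(N^{1/(2J)})$.

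**Local steps.** An algorithm with $R$ rounds of $M$ local queries runs in time $2MR$ on a complete graph with $h=1$ and delay $M$. For $M\le S$, Corollary 1 gives $R\ge c\Lambda/\sqrt M$. In this range, the term $L\Delta/(\sqrt MR)$ of Patel et al. (2022) is thus necessary, even for IID data.

## 6 Conclusion

For IID data and smooth sample losses, the optimal time of a network is governed by $\min_v\max_b t_v(b)/\sqrt b$. MLX-SGD attains this rate by using all scales of the network at once. In regular hierarchies, every level can contribute a polynomial speedup, while the hub topology contributes none.

A factor $\log(2S)$ remains between our bounds on general networks. We also assume that speeds and delays are fixed and known, and we do not treat non-IID data.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

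S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

T. Castiglia, A. Das, S. Patterson. Multi-Level Local SGD: Distributed SGD for heterogeneous hierarchical networks. *ICLR*, 2021.

J. Dorronsoro. A characterization of potential spaces. *Proc. AMS*, 1985.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

W. Fang, D.-J. Han, E. Chen, S. Wang, C. Brinton. Hierarchical federated learning with multi-timescale gradient correction. *NeurIPS*, 2024.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

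J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

L. Luo, H. Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. Preprint, 2022.

T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

W. Ou. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

S. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

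A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. *NeurIPS*, 2024.

A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

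R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Proof of Theorem 1

### A.1 Preliminaries

For a sequence $(\varphi_k)_{k\in\mathbb Z}$ in a Hilbert space, write
$$D_{s,j}\varphi=\varphi_{j2^s}-2\varphi_{(j-1)2^s}+\varphi_{(j-2)2^s}.$$
Since $j_s\in\{n_s-2,n_s-3\}$, we have $0\le c_{s,j}(k)\le4$. Moreover, $c_{s,j}(k)=0$ unless $n_s\in\{j+1,j+2,j+3\}$. Hence
$$\sum_kc_{s,j}(k)^2\le48\cdot2^s.\tag{4}$$
Let $X=\sum_{k=0}^{K-1}\mathbb E\|x_{k+1}-x_k\|^2$. By Assumption 1 and induction on $k$, this is finite.

### A.2 Lemmas

**Lemma 1.** *For every sequence $\varphi$ and every $k\ge0$,*
$$(1+a)\varphi_{(n_H-1)2^H}-a\,\varphi_{(n_H-2)2^H}+\sum_{s<H}\sum_jc_{s,j}(k)D_{s,j}\varphi=2\varphi_{k-1}-\varphi_{k-2}.$$

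*Proof.* Let $P_{s,j}$ be the value at $k$ of the affine function that agrees with $\varphi$ at $(j-1)2^s$ and $j2^s$. Comparing the slopes of two lines through a common point gives
$$P_{s,j}-P_{s,j-1}=(k/2^s-j+1)D_{s,j}\varphi,\qquad P_{s,2i}-P_{s+1,i}=\tfrac12(k/2^s-2i)D_{s,2i}\varphi.$$
Because $j_s=2(n_{s+1}-1)$, it follows that
$$\sum_jc_{s,j}(k)D_{s,j}\varphi=P_{s,n_s-1}-P_{s+1,n_{s+1}-1}.$$
The first two terms in the lemma sum to $P_{H,n_H-1}$. The left side therefore telescopes to $P_{0,k-1}=2\varphi_{k-1}-\varphi_{k-2}$. ∎

**Lemma 2.** *If $\varphi$ has finitely many nonzero increments, then*
$$\sum_{s\ge0}2^{-s}\sum_j\|D_{s,j}\varphi\|^2\le32\sum_k\|\varphi_{k+1}-\varphi_k\|^2.$$

*Proof.* Define the slopes $m_{s,j}=2^{-s}(\varphi_{j2^s}-\varphi_{(j-1)2^s})$ and let $\delta_{s,i}=(m_{s,2i}-m_{s,2i-1})/2$. Then $m_{s,2i}=m_{s+1,i}+\delta_{s,i}$ and $m_{s,2i-1}=m_{s+1,i}-\delta_{s,i}$. Put $\mathcal E_s=2^s\sum_j\|m_{s,j}\|^2$. The parallelogram law gives
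$$\mathcal E_s-\mathcal E_{s+1}=2^{s+1}\sum_i\|\delta_{s,i}\|^2.$$

The $s$-th term in the lemma is $V_s=2^s\sum_j\|m_{s,j}-m_{s,j-1}\|^2$. For $j=2i$, the difference inside the norm is $2\delta_{s,i}$. For $j=2i+1$, it is
$$(m_{s+1,i+1}-m_{s+1,i})-(\delta_{s,i}+\delta_{s,i+1}).$$
Using $\|y+z\|^2\le\frac32\|y\|^2+3\|z\|^2$, we obtain
$$V_s\le\tfrac34V_{s+1}+(4+12)2^s\sum_i\|\delta_{s,i}\|^2=\tfrac34V_{s+1}+8(\mathcal E_s-\mathcal E_{s+1}).$$
The sequence $V_s$ is bounded by $4\mathcal E_0$. Iterating and summing over $s$ therefore gives $\sum_sV_s\le32\mathcal E_0$. ∎

**Lemma 3.** $\displaystyle\sum_{k=0}^{K-1}\mathbb E\|g_k-\nabla F(x_k)\|^2\le3080L^2X+\frac{50K\sigma^2}{4^H}.$

*Proof.* The *error* of a batch is its average minus the same expression with $\nabla F$ in place of $\nabla f(\cdot;\xi)$. Lemma 1, applied to the sequence $\nabla F(x_k)$, shows that
$$g_k=2\nabla F(x_{k-1})-\nabla F(x_{k-2})+e_k,$$
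where $e_k$ is (2) with each batch average replaced by its error.

Call $j2^s$ the *date* of batch $(s,j)$. The iterate $x_k$ depends only on batches dated before $k$. Consider two distinct batches with dates $k'\le k''$. The samples of the second are independent of $x_0,\dots,x_{k''}$ and the samples of the first, taken together. Conditional on these, the first error is fixed and the second has mean zero. The errors of distinct batches are thus orthogonal.

Regard $\varphi_k=\nabla f(x_{\min\{k,K\}};\cdot)$ as a random element of the Hilbert space $L^2(\xi;\mathbb R^d)$. For $s<H$, the error of any batch $(s,j)$ used by the algorithm has second moment at most $4^{-s}\mathbb E\|D_{s,j}\varphi\|^2$. Since $1\le a<2$, the top level contributes at most $25\sigma^2/4^H$ to $\mathbb E\|e_k\|^2$. By (4), Lemma 2 and Assumption 1a,
$$\sum_{k<K}\mathbb E\|e_k\|^2\le48\,\mathbb E\sum_{s,j}2^{-s}\|D_{s,j}\varphi\|^2+\frac{25K\sigma^2}{4^H}\le1536L^2X+\frac{25K\sigma^2}{4^H}.$$
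Smoothness of $F$ also gives
$$\sum_{k<K}\mathbb E\|\nabla F(x_k)-2\nabla F(x_{k-1})+\nabla F(x_{k-2})\|^2\le4L^2X.$$
The lemma follows from $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$. ∎

**Lemma 4.** *Suppose that $t_v(4^s)\le2^s\theta$ for $0\le s\le H$. Then Algorithm 1 can be run with pivot $v$ in time $39\theta(K+2^H)$, under the restrictions of Section 3.*

*Proof.* **Assignment.** Call worker $u$ *eligible* for level $s$ if $\rho(u,v)\le2^s\theta$ and $h_u\le2^s\theta$. By hypothesis, the eligible workers satisfy $\sum_u1/h_u\ge2^s/\theta$.

Worker $u$ will handle $n_{u,s}$ samples of every level-$s$ batch. Define its load as $\lambda_u=\sum_sn_{u,s}h_u/(2^s\theta)$. Assign the samples one at a time, in order of increasing level. While level $s$ is being filled,
$$\sum_u\frac{\lambda_u}{h_u}\le\sum_{i\le s}\frac{2^i}\theta<\frac{2^{s+1}}\theta.$$
Some eligible worker therefore has load below 2, and we give it the next sample. This raises its load by at most 1, so all final loads are below 3.

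**Computation.** Divide the time of worker $u$ into slots of length $3h_u$, each sufficient for one sample. For each $s$ with $n_{u,s}>0$, let $M_s$ be the least power of two that is at least $3\cdot2^s\theta/(n_{u,s}h_u)$. Then $\sum_s1/M_s\le1$. Kraft's inequality, applied to the low-order bits of the slot index, provides disjoint residue classes modulo the numbers $M_s$. Give one class to each level.

The slots of level $s$ then recur with period less than $18\cdot2^s\theta/n_{u,s}$. Every interval of length $36\cdot2^s\theta$ thus contains $n_{u,s}$ complete slots of that level.

**Communication.** Use a shortest-path tree rooted at $v$, restricted to distance $2^H\theta$. Write $\rho_u=\rho(u,v)$, and let $s(u)$ be the least $s\ge0$ with $\rho_u\le2^s\theta$. Workers in the subtree of $u$ serve only levels $s\ge s(u)$. Step $k$ takes place at time $k\Theta$, where $\Theta=39\theta$.

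Send $x_k$ down to $u$ whenever $2^{s(u)}$ divides $k$. It arrives at time $k\Theta+\rho_u$. A worker $u$ of level $s$ computes its part of batch $(s,j)$ during the interval
$$\big[\,j2^s\Theta+\rho_u,\ (j+1)2^s\Theta-2\rho_u\,\big],$$
which has length at least $36\cdot2^s\theta$.

By linearity, $g_k$ is a sum of contributions from individual workers. On each aligned block of $2^{s(u)}$ steps, the total contribution of the subtree of $u$ is affine in $k$. Two vectors therefore describe it. For the block beginning at step $k$, node $u\ne v$ starts sending these two vectors at time $k\Theta-2\rho_u$. They reach its parent $u'$ at time $k\Theta-2\rho_{u'}$.

By the same calculation, the messages that $u$ needs from its children arrive in time. Its own work is also ready, because the block uses only batches with $(j+1)2^s\le k$. The edge above $u$ has delay at most $2^{s(u)}\theta$, so transmissions on it never overlap.

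Finally, start the clock at time $-2^H\Theta$, and compute $\hat G_0$ in the level-$H$ interval with $j=-1$. ∎

### A.3 Proof of Theorem 1

Smoothness gives the standard descent inequality (see Li et al., 2021)
$$F(x_{k+1})\le F(x_k)-\frac\eta2\|\nabla F(x_k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{k+1}-x_k\|^2+\frac\eta2\|g_k-\nabla F(x_k)\|^2.$$
Take expectations, sum over $k$, and apply Lemma 3. The coefficient of $X$ is $-29.5L+3080L/120<0$, so that term can be dropped. This proves (3).

For the stated $K$ and $H$, the right side of (3) is at most $\varepsilon^2/2$. Markov's inequality gives the success probability. The number of queries is at most $4^H+3K\sum_{s\le H}2^s=O(\Lambda\sqrt S+S)$. Since $4^H<800S$, inequality (1) shows that Lemma 4 applies with $\theta=C\theta_v$. ∎

## B Proof of Theorem 2

The hard objective hides a sequence of random *keys*, which must be found in order. A key of length scale $\ell$ uses about $\ell$ units of the initial gap and takes about $\ell^2$ samples to find. We arrange the keys in a binary tree, so that an algorithm must handle all scales at nearly the same place in the network.

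### B.1 Preliminaries

Fix integers $p\ge q\ge0$ and $m\ge1$, and a real number $\ell_0\ge1$. For $0\le s\le p$, define
$$\ell_s=\ell_0\,2^{\min\{s,q\}}(3/2)^{\max\{s-q,0\}},\qquad E_0=6\ell_0,\qquad E_s=2(E_{s-1}+\ell_{s-1})+6\ell_s.$$
We have $E_s/2^s\le8\sum_{i\le s}\ell_i/2^i$. Consequently,
$$E_s\le8\ell_02^s(\min\{s,q\}+4),\qquad\sum_s\frac{E_s}{\ell_s^2}\le C,\qquad\sum_{i\ge s}\frac1{\ell_i}\le\frac3{\ell_s}.\tag{5}$$

Take a complete binary tree of height $p$, with leaves at height 0. Number its $n=2^{p+1}-1$ vertices in post-order, so that the root is vertex $n$.

The variable $x$ has two blocks $x^{(s,\mathrm{left})},x^{(s,\mathrm{right})}\in\mathbb R^m$ for each height $s$. Any further coordinates are ignored. A vertex $\nu$ of height $s$ uses the block for its height and side, and the root uses the left block. Let $y_\nu$ be this block divided by $\ell_s$.

The keys $w_\nu$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Put $r_\nu=\|y_\nu-w_\nu\|$. We say that $x$ *hits* $\nu$ if $r_\nu\le1/2$.

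Fix smooth nonincreasing functions $\alpha,\beta,\gamma:[0,\infty)\to[0,1]$ such that

- $\gamma=1$ on $[0,0.1]$ and $\gamma=0$ on $[0.2,\infty)$;
- $\beta=1$ on $[0,0.3]$ and $\beta=0$ on $[0.4,\infty)$;
- $\alpha=1$ on $[0,0.05]$, $\alpha'\le-2$ on $[0.1,0.4]$, and $\alpha=0$ on $[0.5,\infty)$.

The *gates* of $\nu$ are $\alpha_\nu=\alpha(r_\nu)$, $\beta_\nu=\beta(r_\nu)$ and $\gamma_\nu=\gamma(r_\nu)$.

Also fix $\chi(y)=\psi(\|y\|)y/\|y\|$, where $\psi$ is smooth, $\psi(r)=r$ on $[0,2]$, $0\le\psi'\le1$, and $\psi$ is constant on $[3,\infty)$. The map $\chi$ is 1-Lipschitz and has norm at most 3. In operator norm, the first two derivatives of $\chi$ and of the gates with respect to $y$ are bounded independently of $m$.

A sample is a family $\xi=(z_\nu)_\nu$. For a vertex of height $s$, let $\mu_\nu=\ell_s$ if $s\le q$, and let $\mu_\nu=1$ otherwise. To obtain $z_\nu$, multiply the coordinates of $\mu_\nu w_\nu$ by independent signs of mean $1/\mu_\nu$. Thus $\mathbb Ez_\nu=w_\nu$ and $\|z_\nu\|=\mu_\nu$. If $\mu_\nu=1$, then $z_\nu=w_\nu$.

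For a vertex $\nu$ of height $s$, with left and right children $\nu'$ and $\nu''$ when $s>0$, define
$$\begin{aligned}\pi_\nu&=-\ell_s\big(3+\langle z_\nu,\chi(y_\nu)\rangle\big),\\ \Psi_\nu&=\begin{cases}\pi_\nu,&s=0,\\ \Phi_{\nu'}+\gamma_{\nu'}\Phi_{\nu''}+\gamma_{\nu'}\gamma_{\nu''}\pi_\nu,&s>0,\end{cases}\\ \Phi_\nu&=(1-\beta_\nu)\Psi_\nu-\beta_\nu E_s-\ell_s\alpha_\nu.\end{aligned}$$
The sample loss is
$$f(x;\xi)=\sum_{s,\,\mathrm{side}}\frac{\|x^{(s,\mathrm{side})}\|^2}{2\ell_s}+\Phi_n.$$

Unrolling the recursion writes $\Phi_n$ as $\sum_\nu\Gamma_\nu\pi_\nu$ plus a function of the gates alone. The coefficient $\Gamma_\nu$ is the product of the following factors:

- $1-\beta$ of each vertex on the path from the root to $\nu$, including $\nu$;
- $\gamma$ of the left sibling of each right child on this path;
- $\gamma_{\nu'}\gamma_{\nu''}$, if $\nu$ is not a leaf.

In particular, $f$ is affine in $\xi$, so $F$ is obtained by setting every $z_\nu$ equal to $w_\nu$. For this choice, induction gives
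$$-6\ell_s\le\pi_\nu\le0,\qquad-E_s\le\Psi_\nu\le0,\qquad-E_s-\ell_s\le\Phi_\nu\le0.\tag{6}$$

### B.2 Lemmas

**Lemma 5.** *There is a universal $C_0\ge1$ such that every $f(\cdot;\xi)$ is $C_0$-smooth and*
$$\|\nabla f(x;\xi)-\nabla F(x)\|\le C_0\ell_q,\qquad F(0)-\inf F\le C_0\ell_0(q+1)2^p.$$
*If $\ell_q=1$, then $f=F$.*

*Proof.* The bound on the gap follows from (5) and (6). The last statement holds because every $\mu_\nu$ is then 1.

We first bound the Hessian of $F$. Let $\nu$ have height $s>0$. At every point, $r_{\nu'}>0.2$ or $r_{\nu'}<0.3$. In the first case, $\Psi_\nu=\Phi_{\nu'}$ nearby. In the second, $\Phi_{\nu'}=-E_{s-1}-\ell_{s-1}\alpha_{\nu'}$ nearby. In either case we can write, locally,
$$\Phi_\nu=U\Phi_{\text{child}}+V$$
for a *single* child. Here $0\le U\le1$, and for $i=1,2$ we have $\|\nabla^iU\|\le C/\ell_s^i$ and $\|\nabla^iV\|\le CE_s/\ell_s^i$.

Let $A_s$ and $B_s$ be the suprema of $\|\nabla\Phi_\nu\|$ and $\|\nabla^2\Phi_\nu\|$ at height $s$. With $A_{-1}=B_{-1}=0$, the product rule and (6) give
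$$A_s\le A_{s-1}+\frac{CE_s}{\ell_s},\qquad B_s\le B_{s-1}+\frac{CA_{s-1}}{\ell_s}+\frac{CE_s}{\ell_s^2}.$$
By (5), $\sum_sA_{s-1}/\ell_s\le C\sum_iE_i/\ell_i^2\le C$. Hence $B_p\le C$, and $F$ is $C$-smooth.

Next, writing $s$ for the height of $\nu$,
$$f-F=-\sum_{\nu:\,s\le q}\Gamma_\nu\,\ell_s\langle z_\nu-w_\nu,\chi(y_\nu)\rangle.\tag{7}$$
We claim that the functions $\Gamma_\nu$ have disjoint closed supports. For any two distinct vertices, there is a vertex $\omega$ such that one coefficient contains $\gamma_\omega$ and the other contains $1-\beta_\omega$. If one vertex is an ancestor of the other, take its child towards the other. Otherwise, take the left child of their lowest common ancestor. The supports of $\gamma_\omega$ and $1-\beta_\omega$ are disjoint, which proves the claim.

It thus suffices to bound one term of (7). The product $\Gamma_\nu$ has at most two factors at each height from $s-1$ upwards, and none below. By (5), $\|\nabla^i\Gamma_\nu\|\le C/\ell_s^i$ for $i=1,2$. Since $\|z_\nu-w_\nu\|\le2\ell_s$, the term has gradient norm at most $C\ell_s$ and Hessian norm at most $C$. ∎

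**Lemma 6.** *If $x$ does not hit the root, then $\|\nabla F(x)\|\ge0.4$.*

*Proof.* Walk down from the root, maintaining $r_\nu\ge0.1$. Stop at $\nu$ in either of two cases:

- (A) $r_\nu\le0.4$.
- (B) $r_\nu>0.4$, and either $\nu$ is a leaf or both of its children have $r<0.1$.

Otherwise, move to the left child if it has $r\ge0.1$, and to the right child if not.

Let $\nu$ be the final vertex and $s$ its height. We vary only its block, and we write $y,w,r$ for $y_\nu,w_\nu,r_\nu$.

Every strict ancestor of $\nu$ has $\beta=\gamma=0$. Every left sibling passed during the walk has $\beta=\gamma=1$, so its $\Phi$ depends only on its own block. As a function of $y$, therefore,
$$F=\ell_s\|y\|^2/2+\Phi_\nu+\kappa\,\gamma(r)+\text{constant}.$$
Here $\kappa=0$ if $\nu$ is the root, $\kappa=\pi_{\text{parent}}$ if it is a right child, and $\kappa=\Phi_{\text{sibling}}+\gamma_{\text{sibling}}\pi_{\text{parent}}$ if it is a left child. In each case $\kappa$ does not depend on $y$, and $\kappa\le0$ by (6).

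Put $e=(y-w)/r$. The gradient of $F$ in this block of $x$ is
$$y-\zeta\,D\chi(y)^\top w+\lambda e.$$
Here $\zeta=(1-\beta_\nu)\gamma_{\nu'}\gamma_{\nu''}\in[0,1]$, with the last two factors omitted at a leaf. By (6),
$$\lambda=-\alpha'(r)+\frac{-\beta'(r)(\Psi_\nu+E_s)+\kappa\gamma'(r)}{\ell_s}\ge-\alpha'(r)\ge0.$$

In case (A), $\|y\|\le1.4$, so $D\chi=I$. Also $\lambda\ge2$. The inner product of the gradient with $e$ is thus at least $r-1+2\ge1$.

In case (B), $\zeta=1$. If $\|y\|\le2$, the gradient equals $(r+\lambda)e$ and has norm at least $0.4$. If $\|y\|>2$, then $r>1$ and $\lambda=0$, so the norm is at least $\|y\|-1>1$. ∎

For $0\le j\le n$, let $f^{[j]}$ be $f$ with all gates of the vertices $j+1,\dots,n$ replaced by zero.

**Lemma 7.** *The function $f^{[j]}$ depends only on the keys $w_i$ with $i\le j$ and the vectors $z_i$ with $i\le j+1$. If $x$ hits no vertex greater than $j$, then $f^{[j]}=f$ near $x$.*

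*Proof.* The second statement follows from the supports of the gates. For the first, it suffices to show that $\Gamma_i$ contains the factor $\gamma_{i-1}$ for every $i>1$. If $i$ is not a leaf, then $i-1$ is its right child. If $i$ is a leaf, then $i-1$ is the left sibling of the lowest right child on the path from the root to $i$. ∎

Let $b_j=\lceil\mu_j^2/8\rceil$.

**Lemma 8.** *Suppose that at most $Q$ points are computed from $b_j-1$ samples of $z_j$ and from randomness independent of $w_j$ and these samples. The probability that one of the points hits $j$ is at most $\sqrt Q\,e^{-m/8}$.*

*Proof.* Consider a reference measure under which the samples have uniform signs and are independent of $w_j$. The inequality $\|y-w_j\|\le1/2$ implies $\langle w_j,y/\|y\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, a hit has reference probability at most $Qe^{-3m/8}$.

The likelihood ratio of the true measure to the reference measure has second moment $(1+\mu_j^{-2})^{m(b_j-1)}\le e^{m/8}$. The Cauchy–Schwarz inequality completes the proof. ∎

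We now define the earliest time at which a node can know each key. Put $T_0(v)=0$ and
$$T_j(v)=\min\Big\{t:\sum_u\Big\lfloor\frac{(t-\rho(u,v)-T_{j-1}(u))_+}{h_u}\Big\rfloor\ge b_j\Big\}.\tag{8}$$
These times are deterministic. The triangle inequality gives $T_j(v)\le T_j(u)+\rho(u,v)$. Since some summand in (8) must be positive, we also have $T_j(v)>T_{j-1}(v)$.

**Lemma 9.** *Consider an algorithm whose deadline is less than $\min_vT_n(v)$, and in which each node produces at most $Q$ query or output points. Its output hits the root with probability at most $(N+1)n\sqrt Q\,e^{-m/8}$.*

*Proof.* Define a *censored run* as follows. A query that $u$ starts at time $t$ is answered using $f^{[j]}$, where $j$ is the largest index with $T_j(u)\le t$. Call a hit of $j$ by a query or output of $v$ *premature* if it occurs before time $T_j(v)$.

Fix $v$ and $j$. Consider the set of queries completed by workers $u$ before time $T_j(v)-\rho(u,v)$. This set contains the causal past of each of its members, and it determines all actions of $v$ before time $T_j(v)$. It has two further properties.

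- None of its queries starts at a worker $u$ at or after time $T_j(u)$, because $T_j(v)\le T_j(u)+\rho(u,v)$.
- Fewer than $b_j$ of its queries start at a worker $u$ at or after time $T_{j-1}(u)$, by (8).

Condition on the algorithm's randomness, on all other keys, and on all sample components other than $z_j$. By Lemma 7, the answers in this set involve $w_j$ only through the component $z_j$ of at most $b_j-1$ samples. Reveal these components in chronological order, as they are first needed. Although the sample indices are chosen adaptively, each new index yields a fresh draw given $w_j$. Lemma 8 therefore bounds the probability that $v$ hits $j$ prematurely.

Take a union bound over all keys, the workers and the output node. If no hit is premature, Lemma 7 and induction over the queries show that the censored and true runs coincide. In that case the output does not hit the root. ∎

**Lemma 10.** *Let $T=\min_vT_n(v)$.*

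*(a) We have $T\ge2^p\min_vt_v(\lceil\ell_0^2/8\rceil)$.*

*(b) There is one node $v$ such that $t_v(\lceil\ell_s^2/8\rceil)\le2^{s+1-p}T$ for all $0\le s\le q$.*

*Proof.* Choose $v_n$ with $T_n(v_n)=T$. Given $v_j$, consider the workers whose summand in (8) is positive at time $T_j(v_j)$. Let $v_{j-1}$ be one of them with the smallest value of $T_{j-1}$. Put $\delta_j=T_j(v_j)-T_{j-1}(v_{j-1})$.

Each of these workers $u$ lies within distance $\delta_j$ of $v_j$ and contributes at most $\lfloor\delta_j/h_u\rfloor$. Hence
$$t_{v_j}(b_j)\le\delta_j,\qquad\rho(v_{j-1},v_j)\le\delta_j,\qquad\sum_j\delta_j=T.$$
Summing the first inequality over the $2^p$ leaves proves (a).

For (b), let the *weight* of a subtree be the sum of $\delta_j$ over its vertices. Descend from the root to a leaf $i$, always entering the lighter subtree. The vertex $j$ reached at height $s$ has a subtree of weight at most $2^{s-p}T$. The vertices of this subtree are consecutive in post-order, so both $\rho(v_i,v_j)$ and $\delta_j$ are at most $2^{s-p}T$. It follows that
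$$t_{v_i}(b_j)\le t_{v_j}(b_j)+\rho(v_i,v_j)\le2^{s+1-p}T.$$
The node $v=v_i$ satisfies (b). ∎

### B.3 Proof of Theorem 2

Let $\ell_{\max}=\max\{1,\sigma/(3C_0\varepsilon)\}$, so that $c\sqrt S\le\ell_{\max}\le\sqrt S$. We choose the parameters as follows.

- For (a), let $b$ attain the maximum in $\theta_*$. Take $q=0$ and $\ell_0=\min\{\sqrt b,\ell_{\max}\}$, so that $\ell_0\asymp\sqrt b$.
- For (b), take $\ell_0=1$ and $q=\lfloor\log_2\ell_{\max}\rfloor$.

In both cases $\ell_q\le\ell_{\max}$. Let $p$ be the largest integer with $9C_0^2\ell_0(q+1)2^p\le\Lambda$. The hypotheses on $\Lambda$ ensure that $p\ge q$, and
$$2^p\ge\frac{c\Lambda}{\ell_0(q+1)}.\tag{9}$$

Use the rescaled loss
$$\tilde f(x;\xi)=\frac{9C_0\varepsilon^2}L\,f\Big(\frac{Lx}{3C_0\varepsilon};\xi\Big),$$
whose gradients are those of $f$ multiplied by $3\varepsilon$. By Lemma 5, each sample loss is $L$-smooth, the gradient noise is bounded by $\sigma$, and the initial gap is at most $\Delta$. By Lemma 6, every $\varepsilon$-stationary point hits the root after rescaling.

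For (a), Lemma 10(a), (1) and (9) give
$$T\ge\frac{c\Lambda}{\sqrt b}\min_vt_v(b)=c\Lambda\theta_*.$$

For (b), Lemma 10(b) and (1) give a node $v$ with $t_v(4^s)\le16\cdot2^{s-p}T$ for all $s\le q$. A batch size at most $4^q$ can be rounded up to a power of four. Larger batch sizes are covered by (1), since $S\le C4^q$. Thus $\theta_v\le C2^{-p}T$, and (9) gives
$$T\ge\frac{c\Lambda\theta^*}{\log(2S)}.$$

Now take any algorithm whose deadline is below the bound just obtained, where we may assume $c\le1/2$. Every worker $u$ satisfies $\theta^*\le\theta_u\le h_u\sqrt S$. Each node therefore produces at most $Q=\Lambda\sqrt S+2$ points. We also have $n\le\Lambda$ and $\sqrt S\le\Lambda$. With $m=\lceil C\log(2N\Lambda)\rceil$, the probability in Lemma 9 is at most $1/4$. The construction uses $2(p+1)m\le C\log^2(2N\Lambda)$ coordinates.

This probability is an average over the keys. For some fixed choice of keys, the algorithm therefore succeeds with probability at most $1/4$. ∎

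## C Proof of Corollary 1

By Theorems 1 and 2(a), it suffices to show that $\vartheta/3\le\theta_*$ and $\theta^*\le3\vartheta$.

**Lower bound.** Since $t_v(1)\ge h$, we have $\theta_*\ge h$. A ball of radius less than $d_{j+1}/2$ contains at most $N_j$ workers. Hence, for every node $v$,
$$t_v(b)\ge\min\{d_{j+1}/2,\ hb/N_j\}.$$
Put $b'=\min\{S,d_{j+1}N_j/h\}$, so that the $j$-th term of $\vartheta$ equals $h\sqrt{b'}/N_j$. If $b'<1$, this term is at most $h$. Otherwise, take $b=\lfloor b'\rfloor$ to obtain
$$\theta_*\ge\frac{h\sqrt b}{2N_j}\ge\frac{h\sqrt{b'}}{3N_j}.$$

**Upper bound.** Let $v$ be any worker and fix $b\le S$. Put $t=\vartheta\sqrt b\ge h$ and $a_j=hb/N_j$. We show that $t_v(b)\le3t$. Each worker within distance $3t$ of $v$ contributes $\lfloor3t/h\rfloor\ge t/h$ gradients, so it suffices to find $hb/t$ such workers.

The last term of $\vartheta$ gives $a_{J+1}\le t$. Let $j$ be the least index with $a_j\le t$. If $j=0$, then $v$ alone suffices.

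If $j\ge1$, then $a_{j-1}>t$ implies $h\sqrt S/N_{j-1}>\vartheta$. The definition of $\vartheta$ then forces $hd_j/N_{j-1}\le\vartheta^2$. Therefore
$$d_j\,a_{j-1}\le t^2,\qquad\text{and so}\qquad d_j<t.$$

If $j\le J$, the $N_j\ge hb/t$ workers below the level-$j$ ancestor of $v$ lie within distance $2d_j<2t$.

If $j=J+1$, put $r=\lceil a_J/t\rceil$. This is at most $D$, because $a_J/D=a_{J+1}\le t$. In any connected graph on $D$ vertices, at least $r$ vertices lie within $r-1$ hops of a given one. The corresponding trees contain $rN_J\ge hb/t$ workers. Their distance from $v$ is at most
$$2d_J+(r-1)d_{J+1}\le2t+\frac{a_Jd_{J+1}}t\le3t.$$
∎
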